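# Component-Wise Fixed-Time Flows on Directed Networks: Settling Time of Exact Order and Acceleration by Nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-time (FxT) flows are made distributed by applying their nonlinearity component by component. We determine how the settling time of such a flow depends on the network. Consider the consensus protocol $\dot x=-g(Lx)$ with $g(s)=\operatorname{sign}(s)(\sigma|s|^p+\rho|s|^q)$, $0\le p<1<q$, on a fixed weighted digraph with a spanning tree (strongly connected if $p=0$). Its worst-case settling time equals the Cesàro mixing time of the random walk on the digraph, up to factors that do not depend on the network. This remains true when each input is multiplied by an unknown time-varying gain in a fixed interval $[1,K]$. On the directed ring of $N$ agents the settling time is thus of order $N$. On the same ring, the norm-based FxT flow needs time of order at least $N^2$, and linear consensus with gains in $[1,2]$ can need exponential time to halve the disagreement. The acceleration also occurs in discrete time. A memoryless iteration that rounds each update to a power of two has, on every network with a spanning tree, a worst-case halving time within an absolute factor of the best possible with step sizes in $[0,1]$. The results extend to order-preserving homogeneous interactions and to diagonally dominant linear equations.

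## I. Introduction

Finite-time stability [2] and FxT stability [3] are standard goals in the design of continuous-time algorithms. Normalized and signed gradient flows were studied in [4], and FxT gradient flows in [5]. Shi, Xu, Wen and Cao [1] unified these designs in the form $\dot x=-g(\nabla f(x))$ and applied them to consensus and linear equations. Their class contains *norm-based* functions, which multiply the whole vector by one scalar gain. It also contains *component-wise* functions, which each agent can evaluate alone.

A norm-based flow follows the orbits of the unscaled flow with a different clock; see [6]. Component-wise flows follow different orbits, but they are usually analyzed through inequalities between norms, at the cost of a power of the number $N$ of agents. On an undirected graph with algebraic connectivity $\lambda_2$, the bounds in [1] have order $N^{(q-1)/2}/\lambda_2$ for power protocols and $N/\lambda_2$ for the exponential protocol. Related Lyapunov and homogeneity arguments cover directed, signed and switching networks [7]–[11]. To our knowledge, the order of the worst-case FxT settling time on a general graph has not been determined. It has also been unclear whether the nonlinearity gains anything beyond a change of clock. This matters for the discretization problem posed in [1], since a faster clock saves no communication rounds.

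We answer both questions for fixed networks. The relevant parameter is the sup-norm condition number $H$ defined in (1). Our contributions are as follows.

1. We bound the settling time of any protocol lying between two envelopes by $H$ times an integral of the envelopes (Theorem 1). For the power and exponential protocols of [1], a lower bound of the same order holds on each admissible network (Theorem 2 and Proposition 1). Within the envelopes, the protocol may be heterogeneous, nonmonotone and time-varying.
2. For a continuous odd monotone $g$, we show that the worst-case speed is governed by the *distance of $g$ from linear functions* (Theorem 3).
3. We give a memoryless iteration that halves the disagreement in $84H+2$ rounds. No choice of step sizes in $[0,1]$ can guarantee fewer than $H/4$ rounds (Theorem 4).
4. For Laplacians, $H$ is within a factor of two of the Cesàro mixing time. On bounded-degree expanders the settling time is therefore $\Theta(\log N)$. On directed rings, the distributed FxT flow is faster than the norm-based one by a factor of order at least $N$.

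Several classical ideas enter the proofs. The mechanism resembles the decay of periodic waves in genuinely nonlinear conservation laws [12]. Comparing a solution with a rescaled copy of itself is due to Bénilan and Crandall [13], whose argument needs an autonomous homogeneous equation. We replace that structure by two pointwise bounds on the protocol, using doubling of variables and inf-convolution [14]. The two-index induction in discrete time is in the manner of [15]. The relations between mixing parameters come from Markov chain theory [16], [17].

Section II sets up the problem and Section III states the main results. Section IV treats two network problems, Section V works out three examples, and Section VI concludes. The longer proofs are in the Appendix.

## II. Preliminaries and Problem Formulation

### A. Notation

Let $N\ge2$ and let $\mathbf 1$ be the vector of ones. The disagreement of $x\in\mathbb R^N$ is $\operatorname{osc}(x)=\max_i x_i-\min_i x_i$. Vector inequalities and scalar functions act component-wise. The Laplacian of a digraph with weights $w_{ij}\ge0$ is given by $(Lx)_i=\sum_jw_{ij}(x_i-x_j)$. The *directed ring* has $(Lx)_i=x_i-x_{i-1}$, with indices modulo $N$.

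We repeatedly use one elementary fact. At almost every time, the derivative of a maximum of finitely many absolutely continuous functions equals the derivative of each function attaining it.

### B. Network Interactions

Agent $i$ measures a residual $F_i(x)$.

**Assumption 1.** The map $F:\mathbb R^N\to\mathbb R^N$ is continuous and satisfies:

- (a) $F(cx+d\mathbf 1)=cF(x)$ for all $c\ge0$ and $d\in\mathbb R$;
- (b) if the index $i$ maximizes $x_i-x_i'$, then $F_i(x)\ge F_i(x')$.

Every Laplacian satisfies Assumption 1. So does $F=I-P$ for any *averaging map* $P$, meaning an order-preserving map with $P(cx+d\mathbf 1)=cP(x)+d\mathbf 1$ for $c\ge 0$. Examples are stochastic matrices, local medians and trimmed means.

Define

$$H=\sup\{\operatorname{osc}(h):\ \|F(h)\|_\infty\le1\}.\tag{1}$$

By compactness, $H$ is finite exactly when $F$ vanishes only on constant vectors. In that case the supremum is attained, $H>0$, and $\operatorname{osc}(h)\le H\|F(h)\|_\infty$ for all $h$. For a Laplacian, $H<\infty$ means that the digraph has a spanning tree. The directed ring has $H=\lfloor N/2\rfloor$.

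### C. Problem Formulation

Let $\gamma_-,\gamma_+:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\gamma_-(0)=0$ and $0<\gamma_-(s)\le\gamma_+(s)$ for $s>0$.

**Definition 1.** A locally absolutely continuous curve $x:[0,\infty)\to\mathbb R^N$ is *admissible* if $u=-\dot x$ and $y=F(x)$ satisfy, for every $i$ and almost every $t$,

$$u_iy_i\ge0,\qquad \gamma_-(|y_i|)\le|u_i|\le\gamma_+(|y_i|).\tag{2}$$

No particular feedback law is prescribed. Allowing $\gamma_+(0)>0$ accommodates the sliding motions of Filippov solutions.

**Assumption 2.** We have $H<\infty$. In addition, either $\gamma_+(0)=0$, or $F$ is the Laplacian of a strongly connected digraph.

**Lemma 1.** Let Assumptions 1 and 2 hold, and let $x$ be admissible. On any interval where $\operatorname{osc}(x)>0$, the function $\max_ix_i$ is nonincreasing and $\min_ix_i$ is nondecreasing. Hence $\operatorname{osc}(x(t))$ is nonincreasing on $[0,\infty)$.

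*Proof.* Every maximizing index has $y_i\ge0$ by Assumption 1. If $\gamma_+(0)=0$, then (2) gives $\dot x_i\le0$. In the strongly connected case, some maximizing index has $y_i>0$, and again $\dot x_i\le0$. The minimum is treated in the same way. ∎

Our aim is to bound, from above and below, the time at which $\operatorname{osc}(x(t))$ reaches zero.

## III. Component-Wise Flows: Settling Time, Sharpness and Discretization

### A. A General Estimate

For $a,b>0$, put

$$\theta(a,b)=\min\Big\{\frac ab,\frac ba\Big\},\qquad \nu(a,b)=\min\{a,b\}\Big(\frac{\gamma_-(a)}a-\frac{\gamma_+(b)}b\Big).$$

Thus $\nu(a,b)>0$ means that the smallest gain at residual $a$ exceeds the largest gain at residual $b$. Such a pair exists exactly when no line through the origin lies between the envelopes. Define the nondecreasing function

$$\nu(r)=\sup\big\{\max\{\nu(a,b),0\}:\ a\le\theta(a,b)\,r\big\}.$$

It satisfies $\nu(r)\le\gamma_-(r)$ and does not depend on the network.

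The following lemma is the central step. It needs no connectivity, and it involves neither $N$ nor the size of the weights.

**Lemma 2.** Let Assumption 1 hold and let $\nu(a,b)>0$. For $D>0$, set $\theta=\theta(a,b)$ and $\tau=2\theta D/\nu(a,b)$. Suppose that all components of an admissible curve stay in one interval of length $D$ during $[0,\tau]$. Then there is $h\in\mathbb R^N$ with

$$\|F(h)\|_\infty\le a,\qquad \operatorname{osc}(x(\tau)-h)\le(1-\theta)D.$$

*Proof.* See Appendix A.

**Theorem 1.** Let Assumptions 1 and 2 hold.

1. Let $x$ be admissible and let $0\le D'<D=\operatorname{osc}(x(0))$. Then $\operatorname{osc}(x(t))\le D'$ whenever
$$t\ge8H\int_{D'/(4H)}^{D/(2H)}\frac{dr}{\nu(r)}.$$
In particular, the settling time is at most $8H\int_0^\infty dr/\nu(r)$ for every initial state.
2. For each $r>0$ there is a state $x_0$ with $\operatorname{osc}(x_0)=Hr$ from which every admissible curve satisfies
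$$\operatorname{osc}(x(t))\ge Hr-2\gamma_+(r)\,t.$$

*Proof.* See Appendix B.

### B. FxT Protocols With Uncertain Gains

Let $\sigma,\rho>0$, $0\le p<1<q$ and $K\ge1$. Set

$$\gamma(s)=\sigma s^p+\rho s^q,\qquad T_0=\sigma^{-\frac{q-1}{q-p}}\rho^{-\frac{1-p}{q-p}}.$$

Take $\gamma_-=\gamma$ and $\gamma_+=K\gamma$ on $(0,\infty)$, with $\gamma_+(0)=K\gamma(0^+)$. These envelopes admit, in particular, all Filippov solutions of

$$\dot x_i=-c_i(t)\operatorname{sign}(y_i)\big(\sigma|y_i|^p+\rho|y_i|^q\big),\qquad y=F(x),\tag{3}$$

with measurable gains $c_i(t)\in[1,K]$.

**Theorem 2.** Let Assumptions 1 and 2 hold for these envelopes. Every admissible curve reaches consensus by time $CHT_0$, where

$$C=16(4K)^{\frac p{1-p}}\Big(\frac1{1-p}+\Theta\Big)+\frac{4\Theta}{q-1},\qquad \Theta=(4K)^{\frac2{q-1}}.$$

Moreover, there is an initial state from which no admissible curve reaches consensus before time $HT_0/(4K)$.

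*Proof.* See Appendix C.

**Proposition 1.** On a strongly connected digraph, the worst-case settling time of the Filippov solutions of $\dot x_i=-\sigma\operatorname{sign}(y_i)e^{|y_i|}$, $y=Lx$, lies between $H/(2e\sigma)$ and $52H/\sigma$.

*Proof.* Take $\gamma_\pm(s)=\sigma e^s$ for $s>0$, and $\gamma_+(0)=\sigma$. Choosing $b=r$ and letting $a\to0$ gives $\nu(r)\ge\sigma$. For $r\ge6$, the pair $(r/2,r/4)$ gives

$$\nu(r)\ge\sigma\big(\tfrac12e^{r/2}-e^{r/4}\big)\ge\tfrac\sigma4e^{r/2}.$$

Hence $\int_0^\infty dr/\nu(r)\le(6+8e^{-3})/\sigma<6.5/\sigma$. Apply Theorem 1, with $r=1$ in part 2. ∎

**Remark 1.** Theorem 2 includes disturbance rejection on strongly connected digraphs. Take $p=0$ and $c_i=1$ in (3), and add disturbances with $|d_i(t)|\le\bar d<\sigma$. The solutions are admissible with $\sigma$ replaced by $\sigma-\bar d$ and $K=(\sigma+\bar d)/(\sigma-\bar d)$. Note that we require an upper envelope, which the gradient analysis of [1] does not.

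### C. Monotone Protocols

Let $g:\mathbb R\to\mathbb R$ be continuous, odd, nondecreasing and positive on $(0,\infty)$. Its distance from linear functions at scale $r$ is

$$E(r)=\min_{k\ge0}\ \max_{0\le s\le r}|g(s)-ks|.$$

**Theorem 3.** Let Assumption 1 hold with $H<\infty$, and consider $\dot x=-g(F(x))$.

1. The settling time is at most $32H\int_0^\infty dr/E(r)$.
2. A disagreement of size $Hr$ is halved within time $6Hr/E(r/16)$.
3. Fix $r>0$. On directed rings with even $N$, there are initial states with disagreement $Hr$ whose halving times $t_N$ satisfy
$$\liminf_{N\to\infty}\frac{t_N}H\ge\frac r{4E(r)}.$$

Here division by zero gives $+\infty$.

*Proof.* See Appendix D.

**Remark 2.** A large linear gain does not help on the time scale $H$ of a large directed ring: it has $E=0$. Part 3 also shows that the constant in Theorem 2 must become unbounded when $p$ and $q$ both tend to $1$.

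### D. Acceleration in Discrete Time

The estimates above require gains that differ between scales. They do not require large gains, so a bounded-gain nonlinearity can be used with a unit step. Let

$$Q(s)=\tfrac12\operatorname{sign}(s)\,2^{\lfloor\log_2|s|\rfloor},\qquad Q(0)=0,$$

whose gain $Q(s)/s$ lies in $(1/4,1/2]$. For an averaging map $P$, consider

$$x(k+1)=x(k)+Q\big(P(x(k))-x(k)\big).\tag{4}$$

**Theorem 4.** Suppose that $F=I-P$ has $H<\infty$.

1. Along (4) the disagreement is nonincreasing. From any state, it is halved within $84H+2$ rounds.
2. There is an initial state from which every iteration
$$x_i(k+1)=x_i(k)+\omega_i(k)\big(P_i(x(k))-x_i(k)\big),\qquad \omega_i(k)\in[0,1],\tag{5}$$
needs at least $H/4$ rounds to halve the disagreement.

*Proof.* See Appendix E.

**Remark 3.** The step sizes in (5) may be chosen with full knowledge of the network and the state. Iteration (4) uses no such knowledge. Its convergence is geometric: it retains the network dependence of Theorem 2, but not independence of the initial state.

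For stochastic matrices, restarted Cesàro averaging achieves the same order. It needs an extra stored vector, a shared counter and a restart rule. Logarithmic quantizers have been used in consensus to reduce communication [18]. Here the rounding itself produces the acceleration.

## IV. Applications in Network Problems

### A. Network Consensus

Let $F=L$. Let $S_t=e^{-tL}$ be the transition matrix of the continuous-time random walk, and let $\bar S_t=t^{-1}\int_0^tS_s\,ds$.

The mixing time $t_{\rm mix}$ is the infimum of the times at which any two rows of $S_t$ are within total variation distance $1/2$. Equivalently, $\operatorname{osc}(S_th)\le\frac12\operatorname{osc}(h)$ for all $h$. The Cesàro mixing time $t_{\rm Ces}$ is defined in the same way with $\bar S_t$. The next proposition collects standard comparisons; compare [16], [17].

**Proposition 2.** If the digraph has a spanning tree, then $t_{\rm Ces}/2\le H\le2t_{\rm Ces}$ and $H\le4t_{\rm mix}$. If it is also undirected, then $t_{\rm mix}\le C_0H$ for an absolute constant $C_0$, and $H\le2\ln(2N)/\lambda_2$.

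*Proof.* Since $L\bar S_th=(h-S_th)/t$, we have $\operatorname{osc}(\bar S_th)\le(H/t)\operatorname{osc}(h)$. Thus $t_{\rm Ces}\le2H$.

Next, $\|h-S_th\|_\infty\le t\|Lh\|_\infty$ gives

$$\operatorname{osc}(h)\le\operatorname{osc}(\bar S_th)+t\|Lh\|_\infty,\qquad \operatorname{osc}(h)\le\operatorname{osc}(S_th)+2t\|Lh\|_\infty.$$

These imply $H\le2t_{\rm Ces}$ and $H\le4t_{\rm mix}$.

In the undirected case, $\operatorname{osc}(S_th)\le\sqrt{N/2}\,e^{-\lambda_2t}\operatorname{osc}(h)$, which gives the spectral bound.

Finally, let $\pi$ be the stationary distribution and let $Z=\int_0^\infty(S_t-\mathbf 1\pi^T)\,dt$. Aldous [16] proved that, for finite irreducible reversible chains, $t_{\rm mix}$ is at most an absolute constant times $\max_{i,k}\sum_j|Z_{ij}-Z_{kj}|$. This maximum equals $\max_{\|v\|_\infty\le1}\operatorname{osc}(Zv)$. It is at most $2H$, because $LZv=v-(\pi^Tv)\mathbf 1$. ∎

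Combining Theorem 2 and Proposition 2 gives the following.

**Corollary 1.** Let the digraph have a spanning tree, and let it be strongly connected if $p=0$. The worst-case settling time of (3) with $F=L$ lies between two positive multiples of $T_0\,t_{\rm Ces}$ that depend only on $p,q,K$. On undirected graphs, the same holds with $t_{\rm mix}$.

**Remark 4.** On an unweighted undirected graph of maximum degree $\Delta$, testing (1) with a distance function gives $H\ge\operatorname{diam}/\Delta$. Bounded-degree expanders therefore have settling time $\Theta(\log N)$. The corresponding bounds in [1, Corollaries 1 and 2] grow as powers of $N$.

### B. Solving a System of Linear Equations

Let $M\in\mathbb R^{n\times n}$ be nonzero, with $m_{ii}\ge\sum_{j\ne i}|m_{ij}|$ for all $i$. Suppose that $Mx=z$ has a nonempty solution set $\mathbb X^*$. Let $\kappa$ be the least constant such that

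$$\operatorname{dist}_\infty(x,\mathbb X^*)\le\kappa\|Mx-z\|_\infty\quad\text{for all }x.$$

For nonsingular $M$, we have $\kappa=\|M^{-1}\|_\infty$. This setting includes pinned networks and signed digraphs.

**Corollary 2.** Consider curves satisfying (2) with $y=Mx-z$. Assume that $\gamma_+(0)=0$ or that $M$ is nonsingular. Then the conclusions of Theorems 1 and 2 hold with $\operatorname{osc}(x)$ replaced by $2\operatorname{dist}_\infty(x,\mathbb X^*)$ and $H$ replaced by $2\kappa$.

If all $m_{ii}\le1$, the iteration $x(k+1)=x(k)-Q(Mx(k)-z)$ halves the distance to $\mathbb X^*$ within $168\kappa+2$ rounds.

*Proof.* See Appendix F.

## V. Examples

All three cases use the directed ring with $N\ge3$, so $H=\lfloor N/2\rfloor$.

### A. Case 1: Component-Wise and Norm-Based Flows

Consider the norm-based flow $\dot x=-\gamma(\|y\|_2)\,y/\|y\|_2$, where $y=Lx$. The plane spanned by $(\cos(2\pi i/N))_i$ and $(\sin(2\pi i/N))_i$ is invariant. On this plane,

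$$\frac d{dt}\|y\|_2=-\big(1-\cos(2\pi/N)\big)\gamma(\|y\|_2).$$

The worst-case settling time is therefore at least $\frac{N^2}{2\pi^2}\int_0^\infty ds/\gamma(s)$. With the same $\gamma$, the distributed flow (3) has worst-case settling time $\Theta(N)$.

### B. Case 2: Uncertain Gains

For gains $c_i(t)\in[1,2]$, flow (3) still settles in time $O(N)$. We show that the linear protocol $\dot x_i=c_i(t)(x_{i-1}-x_i)$ can be exponentially slower.

Let $N=4n$ and $v=1/\ln2$. Let $\xi_i(t)\in[-2n,2n)$ represent $i-vt$ modulo $N$. Set $c_i=2$ when $\xi_i\bmod 2n\in[0,n)$, and $c_i=1$ otherwise. Start with $x_i=0$ when $\xi_i(0)\in[-n,n)$, and $x_i=1$ otherwise. Then $0\le x_i\le1$ and $x_{i+2n}=1-x_i$ at all times.

Put $W(\xi)=2^\xi+2^{-\xi}$ and $\bar x_i(t)=2^{-n}(W(\xi_i(t))+t)$. The expression

$$vW'(\xi)+c\,\big(W(\xi-1)-W(\xi)\big)$$

equals $2^{-\xi}$ for $c=2$ and $2^{\xi-1}$ for $c=1$. Hence $\dot{\bar x}_i\ge c_i(\bar x_{i-1}-\bar x_i)$ when $|\xi_i|<n$. When $|\xi_i|\ge n$, we have $\bar x_i>1$.

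It follows that $\max_i(x_i-\bar x_i)$ cannot increase while it is positive. Since $x(0)\le\bar x(0)$, we get $x\le\bar x$ for all time. Some index always has $|\xi_i|\le1/2$, so

$$\operatorname{osc}(x(t))\ge1-2^{1-n}(3+t).$$

Halving the disagreement takes time at least $2^{N/4-2}-3$.

### C. Case 3: Communication Rounds

Let $P_i(x)=x_{i-1}$, and use (5) with any common step sizes $\omega_i(k)=\omega(k)\in[0,1]$. On the plane of Case 1, each round multiplies the amplitude by

$$\big|1-\omega(k)+\omega(k)e^{2\pi\sqrt{-1}/N}\big|\ge\cos(\pi/N).$$

Halving therefore requires $\Omega(N^2)$ rounds. Iteration (4) requires at most $42N+2$.

## VI. Conclusion

For the component-wise power and exponential FxT protocols, we have determined the worst-case consensus time up to factors independent of the network. On directed networks, their advantage over linear consensus cannot be explained by a change of clock. It comes from the variation of the gain with the size of the residual, and the same effect saves rounds in discrete time.

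The proofs use a fixed interaction with a comparison principle. They do not cover switching networks or general convex costs, and the protocols need not preserve the average of the states.

## Appendix

### A. Proof of Lemma 2

By translation, assume $0\le x_i(t)\le D$ on $[0,\tau]$. The *reflected* curve $D\mathbf 1-x$ is admissible for $\tilde F(x)=-F(-x)$, which also satisfies Assumption 1. Put

$$\alpha_0=\min\{a,b\}\frac{\gamma_+(b)}b,\qquad \beta_0=\min\{a,b\}\frac{\gamma_-(a)}a,\qquad t_0=\frac\tau2=\frac{\theta D}{\beta_0-\alpha_0}.$$

Then $0<\alpha_0<\beta_0\le\gamma_-(a)$ and $a\ne b$.

*Step 1: no component crosses the interval quickly.* We claim that, for $t_0\le s_1\le t_1\le\tau$,

$$|x_i(t_1)-x_i(s_1)|\le(1-\theta)D+\alpha_0(t_1-s_1).\tag{6}$$

By continuity we may assume $s_1>t_0$. Choose $\alpha_0<\alpha<\beta<\beta_0$ with $(\beta-\alpha)s_1>\theta D$. On the compact set $0\le s\le s_1$, $s\le t\le t_1$, define

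$$\phi(s,t)=\alpha(t-s)+(\beta-\alpha)(s_1-s).$$

Note that $\phi\ge0$, $\partial_t\phi=\alpha$ and $\partial_s\phi=-\beta$.

Suppose first that $a<b$, so that $\alpha_0=\theta\gamma_+(b)$ and $\beta_0=\gamma_-(a)$. Choose $\vartheta\in(\theta,1)$ with $\vartheta\gamma_+(b)<\alpha$ and $\vartheta D<(\beta-\alpha)s_1$. Assume that

$$\Psi(i,s,t)=\vartheta x_i(t)-x_i(s)-\phi(s,t)$$

has a positive maximum at $(i,s,t)$. We have $\Psi\le0$ when $s=0$ or $t=s$. Thus $0<s<t$, and either time can be decreased. Three facts follow.

- We have $y_i(t)\le-b$. Otherwise, continuity of $y_i$ and (2) give $\vartheta\dot x_i\le\vartheta\gamma_+(b)<\alpha$ almost everywhere near $t$. Decreasing $t$ would then increase $\Psi$.
- We have $y_i(s)\ge-a$. Otherwise $\dot x_i\ge\gamma_-(a)>\beta$ almost everywhere near $s$. Decreasing $s$ would then increase $\Psi$.
- The index $i$ maximizes $\vartheta x_i(t)-x_i(s)$, so Assumption 1 gives $\vartheta y_i(t)\ge y_i(s)$.

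Together these give $\vartheta b\le a$, contradicting $\vartheta>\theta$. Hence $\Psi\le0$. Evaluating at $(s_1,t_1)$ gives

$$x_i(t_1)-x_i(s_1)\le(1-\vartheta)D+\alpha(t_1-s_1).$$

Suppose now that $a>b$, so that $\alpha_0=\gamma_+(b)$ and $\beta_0=\theta\gamma_-(a)$. Choose $\vartheta\in(0,\theta)$ with $\vartheta\gamma_-(a)>\beta$, and use

$$\Psi(i,s,t)=\vartheta x_i(s)-x_i(t)-\phi(s,t).$$

A positive maximum again has $0<s<t$. At such a maximum:

- We have $y_i(t)\ge b$, since otherwise $\partial_t\Psi=u_i-\alpha<0$ almost everywhere near $t$.
- We have $y_i(s)\le a$, since otherwise $\partial_s\Psi=\beta-\vartheta u_i<0$ almost everywhere near $s$.
- Assumption 1 gives $\vartheta y_i(s)\ge y_i(t)$.

Thus $\vartheta a\ge b$, contradicting $\vartheta<\theta$. Hence $\Psi\le0$, and

$$x_i(s_1)-x_i(t_1)\le(1-\vartheta)D+\alpha(t_1-s_1).$$

In either case, let $\vartheta\to\theta$ and then $\alpha\to\alpha_0$. The reflected curve gives the opposite sign. This proves (6).

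*Step 2: two barriers.* Let $v=\max\{\alpha_0,\beta_0-\alpha_0\}$. Then $v<\gamma_-(a)$ and $v(\tau-t_0)\ge\theta D$. Define

$$A_i=\min\Big\{\theta D,\ \min_{t_0\le s\le\tau}\big[x_i(s)+v(\tau-s)\big]\Big\}.\tag{7}$$

Clearly $0\le A\le x(\tau)$. We show that $F(A)\ge-a\mathbf 1$.

If $A_i=\theta D$, then $i$ maximizes $A$, so $F_i(A)\ge0$. Otherwise the inner minimum is attained at some $s>t_0$. There $y_i(s)\ge-a$, since otherwise $\dot x_i\ge\gamma_-(a)>v$ near $s$, and an earlier time would give a smaller value. The index $i$ maximizes $A_i-x_i(s)$, so $F_i(A)\ge y_i(s)\ge-a$.

Define $B$ by (7) for the reflected curve. Then $0\le B\le D\mathbf 1-x(\tau)$ and $F(-B)\le a\mathbf 1$.

We also have $A_i+B_i\ge\theta D$. This is immediate if either term equals $\theta D$. Otherwise, for some $s,s'\in[t_0,\tau]$, estimate (6) gives

$$A_i+B_i=D+x_i(s)-x_i(s')+v(2\tau-s-s')\ge D-|x_i(s)-x_i(s')|+v|s-s'|\ge\theta D.$$

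*Step 3: an approximate equilibrium.* Put $\ell=\theta D\mathbf 1-B$. Then $\ell\le A$ and $F(\ell)\le a\mathbf 1$. Let $\Pi$ be the projection onto the box $[\ell,A]$. By Brouwer's theorem, some $h$ in this box satisfies $h=\Pi(h-F(h))$.

If $F_i(h)>0$, then $h_i=\ell_i$. So $i$ maximizes $\ell_i-h_i$, and $F_i(h)\le F_i(\ell)\le a$. If $F_i(h)<0$, then $h_i=A_i$, and likewise $F_i(h)\ge F_i(A)\ge-a$. Thus $\|F(h)\|_\infty\le a$. Finally,

$$x(\tau)-(1-\theta)D\mathbf 1\le\ell\le h\le A\le x(\tau),$$

which bounds $\operatorname{osc}(x(\tau)-h)$ as required. ∎

### B. Proof of Theorem 1

1) We may assume that the integral is finite. Write $D(t)=\operatorname{osc}(x(t))$, fix $c>1$, and set

$$\Lambda(w)=4c\int_{D'/2}^{\max\{w,D'/2\}}\frac{ds}{\nu(s/(2H))}.$$

The set of $t\ge0$ with $t+\Lambda(D(t))\le\Lambda(D)$ is nonempty and compact. Let $t_*$ be its maximum, and suppose that $D_*=D(t_*)>D'$.

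Choose a pair with $Ha\le\theta D_*/2$ and $c\,\nu(a,b)\ge\nu(D_*/(2H))>0$. Put $\tau=2\theta D_*/\nu(a,b)$. Either consensus is reached by $t_*+\tau$, or Lemmas 1 and 2 apply on $[t_*,t_*+\tau]$. In both cases,

$$D(t_*+\tau)\le(1-\theta)D_*+Ha\le(1-\theta/2)D_*.\tag{8}$$

The last quantity exceeds $D'/2$. Since $\nu$ is nondecreasing,

$$\Lambda(D_*)-\Lambda(D(t_*+\tau))\ge\frac{2c\,\theta D_*}{\nu(D_*/(2H))}\ge\tau.$$

This contradicts the maximality of $t_*$. Hence $D(t_*)\le D'$ and $t_*\le\Lambda(D)$. Use Lemma 1, substitute $r=s/(2H)$, and let $c\to1$.

2) Choose $x_0$ with $\operatorname{osc}(x_0)=Hr$ and $\|F(x_0)\|_\infty\le r$. An index maximizing $x_i(t)-x_{0,i}$ has $y_i(t)\ge F_i(x_0)\ge-r$. By (2), it has $\dot x_i\le\gamma_+(r)$. The minimum is symmetric, so $\|x(t)-x_0\|_\infty\le\gamma_+(r)t$. The claim follows. ∎

### C. Proof of Theorem 2

Let $s_0$ satisfy $\sigma s_0^p=\rho s_0^q$. Then $T_0=s_0^{1-p}/\sigma=s_0^{1-q}/\rho$.

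For $r\le s_0$, take $b=r$ and $a=(4K)^{-1/(1-p)}r$, so that $a=\theta r$. We have $\gamma_-(a)/a\ge\sigma a^{p-1}$, while

$$\gamma_+(b)/b\le2K\sigma b^{p-1}=\tfrac12\sigma a^{p-1}.$$

Since $\nu$ is nondecreasing, it follows that

$$\nu(r)\ge\tfrac\sigma2(4K)^{-p/(1-p)}\min\{r,s_0\}^p\qquad\text{for all }r>0.$$

For $r\ge\Theta s_0$, take $a=r/\sqrt\Theta$ and $b=r/\Theta$. Again $a=\theta r$. Now $\gamma_-(a)/a\ge4K\rho b^{q-1}$ and $\gamma_+(b)/b\le2K\rho b^{q-1}$. Thus $\nu(r)\ge2\rho(r/\Theta)^q$.

Using the first estimate on $(0,\Theta s_0)$ and the second on $(\Theta s_0,\infty)$ gives

$$\int_0^\infty\frac{dr}{\nu(r)}\le T_0\Big[2(4K)^{\frac p{1-p}}\Big(\frac1{1-p}+\Theta\Big)+\frac\Theta{2(q-1)}\Big].$$

Part 1 of Theorem 1 gives the upper bound. Part 2, with $r=s_0$, gives the lower bound $Hs_0/(2K\gamma(s_0))=HT_0/(4K)$. ∎

### D. Proof of Theorem 3

Take $\gamma_\pm=g$ on $[0,\infty)$, and write $k(s)=g(s)/s$. Suppose $0<s\le s'\le\min\{2s,r\}$. Both orderings of the pair $(s,s')$ are allowed in the definition of $\nu(2r)$, so

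$$|k(s)-k(s')|\le\nu(2r)/s.$$

Summing along $s,2s,4s,\dots,r$ gives $|g(s)-k(r)s|\le2\nu(2r)$. Hence $\nu(r)\ge E(r/2)/2$.

Part 1 now follows from Theorem 1. For part 2, that theorem gives the time bound

$$8H\int_{r/8}^{r/2}\frac{ds}{\nu(s)}\le\frac{3Hr}{\nu(r/8)}\le\frac{6Hr}{E(r/16)}.$$

For part 3, let $x_i(0)=r\min\{i,N-i\}$ for $0\le i<N$. Since $\dot y_i=g(y_{i-1})-g(y_i)$ and $g$ is nondecreasing, $\|y(t)\|_\infty\le r$ for all $t$. Let $k$ attain $E(r)$. Variation of constants gives

$$\|x(t)-e^{-ktL}x(0)\|_\infty\le E(r)t.$$

The $i$th entry of $e^{-ktL}x(0)$ is $\mathbb E\,x_{i-J}(0)$, where $J$ is Poisson with mean $kt$. At $i=\lfloor kt\rfloor$ this entry is at most $r(\sqrt{kt}+1)$. At the opposite vertex it is at least $Hr-r(\sqrt{kt}+1)$. Therefore

$$\operatorname{osc}(x(t))\ge Hr-2E(r)t-2r(\sqrt{kt}+1).$$

For $t=cH$ with fixed $c<r/(4E(r))$, this exceeds $Hr/2$ for all large $N$. ∎

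### E. Proof of Theorem 4

1) Each $x_i(k+1)$ lies between $x_i(k)$ and $P_i(x(k))$. Hence the range of the state does not expand. We may assume $0\le x_i(k)\le D$, where $D=\operatorname{osc}(x(0))>0$.

Let $\theta=5/6$, and let $\eta$ be an integer power of two with $D/(14H)<\eta\le D/(7H)$. Write

$$\delta_i(k)=x_i(k)-x_i(k-1),\qquad e_i(k)=P_i(x(k-1))-x_i(k).$$

If $\delta_i>0$, then $\delta_i$ is a power of two and $\delta_i\le e_i<3\delta_i$. If $\delta_i\le0$, then $e_i\le0$. Consequently,

$$\delta_i>\eta\ \Rightarrow\ e_i\ge2\eta,\qquad\quad \delta_i<\eta\ \Rightarrow\ e_i\le\tfrac32\eta.\tag{9}$$

Fix an integer $s_1\ge t_0:=\lceil5D/\eta\rceil$. We prove by induction on $s+t$ that, for all $i$ and all integers $0\le s\le s_1$, $t\ge s$,

$$\theta x_i(t)-x_i(s)\le\phi(s,t):=\theta\eta(t-s)+\tfrac\eta6(s_1-s).\tag{10}$$

This is clear when $s=0$ or $t=s$. Let $0<s<t$.

- If $\delta_i(t)\le\eta$, then (10) follows from the case $(s,t-1)$.
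- If $\delta_i(s)\ge\eta$, it follows from the case $(s-1,t)$, because $\phi(s-1,t)=\phi(s,t)+\eta$.
- Otherwise, apply $P$ to the vector inequality for $(s-1,t-1)$ and use (9):
$$\theta x_i(t)-x_i(s)\le\phi(s-1,t-1)-\theta e_i(t)+e_i(s)\le\phi(s,t)+\tfrac\eta6-\tfrac53\eta+\tfrac32\eta=\phi(s,t).$$

Taking $s=s_1$ in (10) shows that $\theta x_i(t)\le x_i(s)+\theta\eta(t-s)$ whenever $t\ge s\ge t_0$.

Set $\tau=t_0+\lceil D/\eta\rceil$. Define $A$ by (7), with integer times and $v=\theta\eta$. The inequality just proved gives $\theta x(\tau)\le A\le x(\tau)$.

If $A_i=\theta D$, then $F_i(A)\ge0$. Otherwise the inner minimum is attained at some $s>t_0$. Comparison with $s-1$ gives $\delta_i(s)\le\theta\eta<\eta$. Since $A\le x(s-1)+\theta\eta(\tau-s+1)\mathbf 1$, we obtain

$$P_i(A)\le A_i+e_i(s)+\theta\eta\le A_i+\tfrac73\eta.$$

Thus $F(A)\ge-\frac73\eta\mathbf 1$.

Because $Q$ is odd, the reflected sequence obeys (4) for the averaging map $x\mapsto-P(-x)$. It yields a vector $B$ with

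$$\theta(D\mathbf 1-x(\tau))\le B\le D\mathbf 1-x(\tau),\qquad F(-B)\le\tfrac73\eta\mathbf 1.$$

In particular, $A+B\ge\theta D\mathbf 1$. Step 3 of Appendix A now gives $h$ with

$$\|F(h)\|_\infty\le\tfrac73\eta,\qquad \operatorname{osc}(x(\tau)-h)\le D/6.\tag{11}$$

The derivation of (11) is valid for any integer power of two $\eta$ and does not use $H<\infty$. With our choice of $\eta$,

$$\operatorname{osc}(x(\tau))\le D/6+\tfrac73H\eta\le D/2,\qquad \tau\le6D/\eta+2<84H+2.$$

2) Start from a maximizer $h$ in (1). If $\|x(k)-h\|_\infty\le k$, then

$$\|P(x(k))-h\|_\infty\le k+\|P(h)-h\|_\infty\le k+1.$$

By induction, $\|x(k)-h\|_\infty\le k$ along (5). Hence $\operatorname{osc}(x(k))\ge H-2k$. ∎

### F. Proof of Corollary 2

Fix $x^*\in\mathbb X^*$ and let $e=x-x^*$. We first check that $\|e\|_\infty$ is nonincreasing. Suppose $e\ne0$, and let $J$ be the set of indices maximizing $|e_i|$. Diagonal dominance gives $e_iy_i\ge0$ on $J$. This suffices when $\gamma_+(0)=0$.

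If $y_i=0$ throughout $J$, then $m_{ij}=0$ for $i\in J$, $j\notin J$, and $M_{JJ}e_J=0$. This forces $M$ to be singular. So for nonsingular $M$, some $i\in J$ has $e_iy_i>0$, which again suffices.

Next we use the standard double cover of a signed graph, with vertices $0,\pm1,\dots,\pm n$. For $j\ne i$, vertex $\pm i$ gives weight $|m_{ij}|$ to $\pm j$ if $m_{ij}<0$, and to $\mp j$ if $m_{ij}>0$. It gives weight $m_{ii}-\sum_{j\ne i}|m_{ij}|$ to vertex $0$. Vertex $0$ gives no weight to any vertex. Let $L$ be the resulting Laplacian.

The curve $\xi_{\pm i}=\pm e_i$, $\xi_0=0$, satisfies $(L\xi)_{\pm i}=\pm y_i$, so it is admissible for $L$. For any vector $h$, the vector $\hat h_i=(h_i-h_{-i})/2$ satisfies

$$(M\hat h)_i=\tfrac12\big((Lh)_i-(Lh)_{-i}\big).$$

Choose $x^*$ nearest to the state at the start of a time window, and let $D$ be twice that distance. Lemma 2, applied to $\xi$, gives $\|M\hat h\|_\infty\le a$ and $2\|e(\tau)-\hat h\|_\infty\le(1-\theta)D$. Therefore

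$$2\operatorname{dist}_\infty(x(\tau),\mathbb X^*)\le(1-\theta)D+2\kappa a.$$

This is (8) with $H=2\kappa$, and the upper bounds follow as before.

For the lower bounds, choose $x_0$ with $\|Mx_0-z\|_\infty=r$ and $\operatorname{dist}_\infty(x_0,\mathbb X^*)=\kappa r$. Applied to $\xi$, the argument in part 2 of Appendix B gives $\|x(t)-x_0\|_\infty\le\gamma_+(r)t$.

Finally, if all $m_{ii}\le1$, then $P=I-L$ is stochastic and the lifted iteration is (4). Apply (11) with $D/(28\kappa)<\eta\le D/(14\kappa)$, and pass to $\hat h$ as above. ∎
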